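\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\uu{\mathbf u}
\def\vv{\mathbf v}\def\rr{\mathbf r}\def\g{\mathbf g}\def\h{\mathbf h}
\def\tv{\mathbf t}\def\ev{\mathbf e}\def\one{\mathbf 1}\def\bxi{\boldsymbol\xi}
\def\mR{\mathbb R}\def\mX{\mathbb X}
\def\cV{\mathcal V}\def\cZ{\mathcal Z}\def\cO{\mathcal O}\def\cK{\mathcal K}
\def\cL{\mathcal L}\def\cE{\mathcal E}\def\cC{\mathcal C}\def\cP{\mathcal P}
\def\cG{\mathcal G}\def\cI{\mathcal I}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\erfinv}{erfinv}\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}

\begin{document}
\title{Sparse solutions of Gaussian linear systems -- optimal large deviations\\
with few matrix--vector products}
\author{Claude}
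\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

We consider the recovery of a fixed $k$-sparse vector in $\mR^n$ from $m$ noiseless i.i.d.\ Gaussian measurements, where $m/n\to\alpha$, $k/n\to\beta$ and $0<\beta<\alpha<1$. Stojnic computed the exponential rate at which the failure probability of $\ell_1$ minimization decays. We ask how far this rate can be improved by changing the algorithm. We answer the question for all decoders that access the matrix through $o(n)$ adaptive matrix--vector products, with unlimited computation between products. For the worst signal, and in the limit of small relative error, the optimal rate is given by a scalar formula. It is Stojnic's formula with soft thresholding replaced by the best scalar denoiser. A randomized decoder with a bounded number of products comes arbitrarily close to this rate. So does a randomized decoder that reads the whole matrix, runs in polynomial time in the real-number model, and recovers the signal exactly. Throughout the region where $\ell_1$ succeeds, the new rate is strictly better than that of $\ell_1$. The same results hold for nonnegative vectors.

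\medskip\noindent{\bf Index Terms: Linear systems of equations; sparse solutions; large deviations; error exponents; matrix--vector complexity.}

\section{Introduction}

Let $A$ be an $m\times n$ matrix with i.i.d.\ standard normal entries. Let $\x\in\mR^n$ be $k$-sparse, meaning that it has at most $k$ nonzero entries, and suppose that we are given
\begin{equation}\y=A\x .\label{eq:sys}\end{equation}
We work in the linear regime $m=\lfloor\alpha n\rfloor$, $k=\lfloor\beta n\rfloor$, $0<\beta<\alpha<1$. The vector $\x$ is arbitrary, but it is fixed before $A$ is drawn. It is then almost surely the only $k$-sparse solution of (\ref{eq:sys}), so an exhaustive search never fails. That search takes exponential time, and its standard substitute is the linear program
\begin{equation}\min\|\vv\|_1\quad\mbox{subject to}\quad A\vv=\y .\label{eq:l1}\end{equation}

The program (\ref{eq:l1}) has a phase transition (PT) at a curve $\alpha_w(\beta)$. The curve was found by polytope geometry in \cite{Don,DT} and by Gaussian comparison in \cite{St09,St13}. Stojnic \cite{St16} then determined the large deviations (LDP) of (\ref{eq:l1}): for $\alpha>\alpha_w$ it fails with probability $e^{nI_{ldp}+o(n)}$, where $I_{ldp}<0$ is explicit. That work singles out $\ell_1$ as the mathematically best polynomial method then known. This raises the question that a coding theorist would ask next. Is $I_{ldp}$ a limit of efficient recovery or only a limit of $\ell_1$, and what is the best possible exponent?

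For typical behavior, much is known about other algorithms. Approximate message passing (AMP) has the PT of $\ell_1$ when it uses soft thresholding \cite{DMM,BM}. Donoho, Johnstone and Montanari \cite{DJM} showed through state evolution that the best scalar denoiser moves the PT to a minimax risk. Bayes AMP has the best limiting error among first-order methods with a bounded number of iterations \cite{CMW,MW}. Concentration inequalities for AMP \cite{RV} give exponential bounds, but they do not identify the exponent. We know of no earlier result in this regime that determines the best exponent over a class of algorithms.

We determine it in the matrix--vector model, which is used for lower bounds in \cite{SER,BHSW}. A \emph{$T$-product decoder} receives $\y$ and $k$ and may ask for at most $T$ products $A\vv$ or $A^T\z$. It may choose them adaptively and at random, and it may perform any measurable computation between them. The class contains AMP, iterative thresholding and first-order solvers for (\ref{eq:l1}), each run for a limited number of iterations. With $m$ products a decoder can read all of $A$.

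Let $Z$ be standard normal. For $0\le\lambda<\frac12$ and measurable $\eta:\mR\to\mR$, set
\begin{equation}
w_\eta(x)=Ee^{\lambda(\eta(x+Z)-x)^2},\qquad w_1=w_\eta(0),\qquad w_2=\sup_xw_\eta(x).\label{eq:w}
\end{equation}
The answer to our question is
\begin{equation}
\boxed{\;I_{opt}(\alpha,\beta)=\inf_{0\le\lambda<1/2}\ \inf_\eta\
\Big(\frac\alpha2\log(1-2\lambda)+(1-\beta)\log w_1+\beta\log w_2\Big).\;}\label{eq:Iopt}
\end{equation}
More precisely, we prove the following for every $\gamma>0$ and all large $n$ (Theorems \ref{thm:main} and \ref{thm:prop}).
\begin{itemize}
\item For every $\epsilon>0$, a randomized decoder with $O(1)$ products recovers any given $k$-sparse vector to relative error $\epsilon$, except with probability $e^{n(I_{opt}+\gamma)}$. A randomized polynomial-time decoder that reads all of $A$ recovers it exactly, with the same bound.
\item For some $\epsilon=\epsilon(\alpha,\beta,\gamma)>0$, every decoder with $o(n)$ products has relative error above $\epsilon$, on some $k$-sparse vector, with probability at least $e^{n(I_{opt}-\gamma)}$.
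\item $-\infty<I_{opt}<I_{ldp}$ whenever $\alpha>\alpha_w$.
\end{itemize}
Running times refer to the real-number model, with arithmetic, square roots, rounding and random sampling at unit cost. The constants in our decoders are very large. The converse concerns the matrix--vector model, and we make no claim about all polynomial-time algorithms.

State evolution describes typical matrices, so it does not apply on the events that decide the exponent. Our decoder is not AMP, and the denoiser $\eta$ appears only in its analysis. It improves an estimate until the estimate nearly solves (\ref{eq:sys}) and is nearly calibrated, which means that each of its values is the average of $\x$ over the coordinates where that value is taken. This is an energy increment argument of the kind used in \cite{FK,HKRR}. A calibrated solution far from $\x$ is unlikely, and we quantify this with the exponential form of Gordon's inequality \cite{Gor} that \cite{St16} uses. The resulting bound involves the Wills functional \cite{Vit}. For the converse we construct such a false solution at exactly the predicted cost, and show that $o(n)$ further products do not lead away from it. This part uses Gaussian conditioning \cite{Bol,BM}, the F\"ollmer process (see \cite{Leh}), and an incremental iteration in the spirit of \cite{Mon}. The link between exponential quadratic loss and entropy-tilted noise is familiar from robust estimation \cite{LN}.

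Section \ref{sec:pt} recalls the PT and LDP of $\ell_1$. Section \ref{sec:ldp} proves the upper bounds, analyzes (\ref{eq:Iopt}), proves the lower bound, and collects the results. Section \ref{sec:nonn} treats nonnegative vectors.

\section{Phase transitions and large deviations of $\ell_1$}\label{sec:pt}

For $b<\alpha$ put
\[
q_b=\erfinv\Big(\frac{1-\alpha}{1-b}\Big),\qquad
\xi_\alpha(b)=\frac{(1-b)e^{-q_b^2}}{\alpha\sqrt\pi\,q_b}.
\]
The PT of (\ref{eq:l1}) is the solution $\alpha_w$ of $\xi_{\alpha_w}(\beta)=1$. The following is the upper tail result of \cite{St16}, in the form that it takes there before the final simplification.

\begin{theorem}[\cite{St16}]\label{thm:l1}
Let $\alpha>\alpha_w$. Define $\beta_w$ and $\beta_0$ by $\xi_\alpha(\beta_w)=1$ and $\frac{\alpha-\beta}{\alpha-\beta_0}\xi_\alpha(\beta_0)=1$. Put $\nu=\sqrt2q_{\beta_w}>0$, $A_0=q_{\beta_w}/q_{\beta_0}\in(0,1)$ and $\lambda=(1-A_0^2)/2$. For $\x$ with exactly $k$ nonzero entries, the failure probability $P_{err}$ of (\ref{eq:l1}) satisfies
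\begin{equation}
\lim_{n\to\infty}\frac{\log P_{err}}n=I_{ldp}(\alpha,\beta)=\alpha\log A_0+(1-\beta)\log Ee^{\lambda(|Z|-\nu)_+^2}+\beta\log Ee^{\lambda(Z+\nu)^2}.\label{eq:Ildp}
\end{equation}
\end{theorem}

We use this theorem only for comparison. Let $\eta_0(t)=\mathrm{sign}(t)(|t|-\nu)_+$. Its error $e_x=\eta_0(x+Z)-x$ is the median of $Z-\nu$, $-x$ and $Z+\nu$. For $x\ge0$ we have $|e_x|\le|Z-\nu|$, with strict inequality when $Z-\nu<-x$. The case $x\le0$ is symmetric. Hence
\begin{equation}
w_{\eta_0}(x)<\bar w:=Ee^{\lambda(Z+\nu)^2}\quad\mbox{for all }x,\qquad \lim_{|x|\to\infty}w_{\eta_0}(x)=\bar w.\label{eq:soft}
\end{equation}
So (\ref{eq:Ildp}) is the expression minimized in (\ref{eq:Iopt}), evaluated at soft thresholding.

\section{Large deviations of matrix--vector decoders}\label{sec:ldp}

Signals take values in a set $\mX$, and the supremum in (\ref{eq:w}) is over $\mX$. For now $\mX=\mR$. The proofs are written so that they also apply to $\mX=[0,\infty)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $P_H$ for the projection on a subspace $H$, and $\omega_m$ for the volume of the unit ball in $\mR^m$. The density of $N(0,\sigma^2I)$ is $\varphi_\sigma$, on whichever space its argument ranges over. We use the entropy inequality $\log E_Pe^F\ge E_QF-\mathrm{KL}(Q\|P)$ several times.

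\subsection{Gaussian tools}

For fixed $\vv\ne0$, the Chernoff bound gives
\begin{equation}P(\|A\vv\|\le t\sqrt m\|\vv\|)\le(2t)^m .\label{eq:small}\end{equation}

\begin{lemma}\label{lem:std}
Given $a,\Lambda>0$, there are $K\ge1\ge c>0$ such that, for large $n$ and $an\le m\le n$, each of the following fails with probability at most $e^{-\Lambda n}$:
(i) $\|A\|\le K\sqrt n$;
(ii) $\|A\vv\|\ge c\sqrt n\|\vv\|$, for any one fixed $\vv$;
(iii) $\|A^T\z\|_1\ge cn\|\z\|$ for all $\z$, provided that $m\le(1-a)n$.
\end{lemma}
\begin{proof}
Gaussian concentration gives (i), and (\ref{eq:small}) gives (ii). If (i) holds and (iii) fails, some point of a $c/K$-net of the unit sphere has $\|A^T\z\|_1\le2cn$. The net has at most $(3K/c)^m$ points, and each has probability at most $(4cn)^n/n!$. The total is at most $(12eKc^a)^n$.
\end{proof}

The next lemma removes the dependence between $\y$ and $A$. Consider a deterministic procedure that takes $\y$ and asks adaptively for products. Its \emph{transcript} $\tau$ consists of $\y$ and the answers. Let $\cV\subset\mR^n$ be the span of the vectors multiplied by $A$, and let $\cZ\subset\mR^m$ be the span of those multiplied by $A^T$.

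\begin{lemma}\label{lem:lik}
Let $\x$ be random and independent of $A$. Run the procedure on $\y=A\x+\varsigma\g$, where $\varsigma>0$ and $\g$ is an independent standard normal vector. Every event $\cE$ determined by $(\tau,\x)$ satisfies
\[
P(\cE)=\int_{\mR^m}E_AE_\x\big[\cL(\x)1_\cE\big]\,d\y .
\]
On the right the procedure is run on the fixed input $\y$, and
\begin{equation}
\cL(\x)=\varphi_\varsigma\big(P_\cZ(\y-A\x)\big)\,
\varphi_{\sqrt{\varsigma^2+\dist(\x,\cV)^2}}\big(P_{\cZ^\perp}(\y-AP_\cV\x)\big),\label{eq:lik}
\end{equation}
with the two densities taken on $\cZ$ and $\cZ^\perp$.
\end{lemma}
\begin{proof}
We have $P(\cE)=\int E_AE_\x[\varphi_\varsigma(\y-A\x)1_\cE]d\y$. Fix $\y$ and condition on $\tau$. Then $AP_\cV$ and $P_\cZ A$ are known, and $P_{\cZ^\perp}AP_{\cV^\perp}$ is a standard Gaussian map from $\cV^\perp$ to $\cZ^\perp$. This follows by induction, since each new answer reveals at most one row or column of that map, in a direction determined by the past. Averaging over the map gives (\ref{eq:lik}).
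\end{proof}

\begin{lemma}\label{lem:vol}
If $\cO\subset\mR^n$ is a finite set of vectors of equal norm, then for all $\varrho,\sigma>0$,
\[
\int_{\mR^m}P\Big(\min_{\uu\in\cO}\|\y-A\uu\|\le\varrho\Big)d\y\le e^{\varrho/\sigma}\,m!\,\omega_m\sigma^m\int_{\mR^n}\max_{\uu\in\cO}\varphi_\sigma(\tv-\uu)\,d\tv .
\]
\end{lemma}
\begin{proof}
Let $r$ be the common norm, and let $Z,\g,\h$ be standard normal and independent of each other and of $A$. Gordon's lemma \cite[Lemma 3.1]{Gor} states that
$\min_\uu\max_{\|\z\|=1}\big(\z^T(A\uu-\y)+rZ\big)$ stochastically dominates $\min_\uu\max_{\|\z\|=1}\big(\z^T(r\g-\y)+\h^T\uu\big)$. Hence
\[
Ee^{-\min_\uu\|\y-A\uu\|/\sigma}\le Ee^{-\|\y-r\g\|/\sigma}\;E\max_\uu e^{\h^T\uu/\sigma-r^2/(2\sigma^2)} .
\]
The last expectation is the integral over $\tv$ in the statement. Apply Markov's inequality, and use $\int e^{-\|\y\|/\sigma}d\y=m!\,\omega_m\sigma^m$.
\end{proof}

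\subsection{Upper bound -- approximate recovery}\label{sec:approx}

Fix $a,\epsilon,\gamma>0$, $\lambda\in[0,\frac12)$, and $\eta$ with $w_2<\infty$. In this subsection $m$ and $k$ are any integers with $k+an\le m\le n$. We construct a decoder that fails with probability at most $e^{\gamma n}\Psi$, where
\[
\Psi=\Psi(m,n,k)=(1-2\lambda)^{m/2}w_1^{n-k}w_2^k .
\]
Put $\Lambda=1-\frac12\log(1-2\lambda)$, and call a probability \emph{negligible} if it is at most $e^{-\Lambda n}$. Since $w_2\ge w_1\ge1$, a negligible probability is at most $e^{-n}\Psi$. Take $K$ and $c$ from Lemma \ref{lem:std}. If $\y=0$ the decoder returns $0$, so we may assume $\x\ne0$.

\subsubsection{Reduction to a list}

It is enough to produce a list of $O(1)$ vectors of which one is within $\epsilon_1\|\x\|$ of $\x$, for a small constant $\epsilon_1$. Given such a list, replace each member by its best $k$-sparse approximation, which at most doubles its distance to $\x$. Discard the members of norm above $2\|\y\|/(c\sqrt n)$. Among the rest, return the vector $\vv$ with the least $\|\y-A\vv\|$.

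Suppose that (i) holds, and that (ii) holds for $\x$. Then the good member is not discarded, so $\|A(\vv-\x)\|\le2K\epsilon_1\sqrt n\|\x\|$. Also $\|\vv\|\le2(K/c)\|\x\|$. The $k$-sparse vectors in this ball have an $\epsilon_1\|\x\|$-net with at most $2^n(6K/(c\epsilon_1))^k$ points. If $\|\vv-\x\|>\epsilon\|\x\|$, some net point $\vv'$ satisfies
\[
\|\vv'-\x\|\ge\epsilon\|\x\|/2,\qquad\|A(\vv'-\x)\|\le3K\epsilon_1\sqrt n\|\x\| .
\]
By (\ref{eq:small}) this has probability at most $C^n\epsilon_1^{m-k}\le(C\epsilon_1^a)^n$, with $C$ independent of $\epsilon_1$. Fix $\epsilon_1$ so that this is negligible.

We make three normalizations for the list. First, the decoder permutes the columns at random, so that $\x$ is exchangeable and independent of $A$. Second, exactly one power of two rescales $\x$ to
\[\sqrt n/2<\|\x\|\le\sqrt n .\]
Under (i) and (ii) this power is among $O(1)$ values determined by $\|\y\|$. The decoder tries them all, and we analyze the correct one. Third, after rescaling, the decoder adds its own noise. From here on $\y=A\x+\g$ with $\g$ standard normal.

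\subsubsection{The list}

Let $\delta$ be small and $B$ large, and put $h=\delta^2/12$. The list consists of the nodes of a tree of depth $N=\lceil2/\delta^2\rceil$ with root $\uu_1=0$. At the end of a path $\uu_1,\dots,\uu_j$, compute $\rr_j=\y-A\uu_j$ and $A^T\rr_j$. Let $H_j$ be the span of
\[
\uu_1,\dots,\uu_j,\qquad A^T\rr_j,\qquad\mbox{the indicators of }\{i:(\uu_j)_i=t\}\mbox{ for }t\in h\mathbb Z,\ |t|\le B.
\]
Take an $h\sqrt n$-net of the ball of radius $\sqrt n$ in $H_j$. The children of $\uu_j$ are the net points, rounded to $(h\mathbb Z)^n$. Since $\dim H_j=O(1)$, the tree has $O(1)$ nodes. Every node has norm at most $2\sqrt n$.

Call a node \emph{stalled} if $\|P_{H_j}(\x-\uu_j)\|\le\delta\sqrt n$. Some child of $\uu_j$ is within $\frac32h\sqrt n$ of $P_{H_j}\x$. If $\uu_j$ is not stalled, that child satisfies
\[
\|\x-\uu_{j+1}\|^2\le\dist(\x,H_j)^2+6hn<\|\x-\uu_j\|^2-\delta^2n/2 .
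\]
This cannot happen $N$ times in a row, so some node is stalled. It remains to bound, for each of the $O(1)$ positions in the tree, the probability that the node $\uu=\uu_j$ there is stalled and $\|\x-\uu\|>\epsilon_1\sqrt n/2$.

\subsubsection{The probability of stalling far from the signal}

Regard the path to this node as a procedure, so that $\cV=\spn(\uu_1,\dots,\uu_j)$ and $\dim\cZ\le N$. Stalling has three consequences.

First, outside events of negligible probability, $\|A\|\le K\sqrt n$ and $\|\g\|\le\delta n$. Then
\[
\|\rr_j\|^2=(A^T\rr_j)^T(\x-\uu)+\rr_j^T\g\le(K+1)\delta n\|\rr_j\| ,
\]
so $\|\y-A\uu\|\le\varrho:=(K+1)\delta n$.

Second, let $M$ be the multiple of $\delta^2$ with $Mn\le\dist(\x,\cV)^2<(M+\delta^2)n$. Since $\cV\subset H_j$, we have $\|\x-\uu\|^2\le(M+2\delta^2)n$. For small $\delta$ this gives $\epsilon_1^2/8\le M\le1$. There are $O(1)$ such values of $M$, and we fix one.

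Third, let $\Pi_\uu$ be the projection on the span of the indicators used in $H_j$. Then $\x$ lies in
\[
\cK(\uu)=\{\x':\|\Pi_\uu(\x'-\uu)\|\le\delta\sqrt n,\ \|\x'-\uu\|^2\le(M+2\delta^2)n\}.
\]

So it suffices to bound the event $\cE$ that $\|\y-A\uu\|\le\varrho$, $\dist(\x,\cV)^2\ge Mn$ and $\x\in\cK(\uu)$. On $\cE$, formula (\ref{eq:lik}) with $\varsigma=1$ gives $\cL(\x)\le n^N(2\pi Mn)^{-m/2}$.

Divide the possible values of $\uu$ into orbits $\cO$ under permutations of the coordinates in $\cI=\{i:|\uu_i|\le B\}$. The part of $\uu/h$ outside $\cI$ is an integer vector with $\ell_1$ norm at most $\theta n$, where $\theta=4/(Bh)$. Hence there are at most $(n+1)^{O(1)}2^{\theta n}\binom{n+\lfloor\theta n\rfloor}{n}$ orbits. This is at most $e^{\gamma n/4}$ if $B$ is large in terms of $\delta$. By exchangeability, $p_\cO=P(\x\in\cK(\uu))$ is the same for all $\uu\in\cO$. Lemma \ref{lem:lik} gives
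\begin{equation}
P(\cE)\le n^N(2\pi Mn)^{-m/2}\sum_\cO p_\cO\int P\Big(\min_{\uu\in\cO}\|\y-A\uu\|\le\varrho\Big)d\y .\label{eq:sum}
\end{equation}

The denoiser enters in the next estimate. Fix an orbit with $p_\cO>0$, and put
\[
\sigma^2=(1-2\lambda)Mn/m,\qquad
\Xi(\x,\tv)=\prod_{i\in\cI}\varphi_\sigma(t_i-x_i)\,e^{\lambda(\eta(t_i/\sigma)-x_i/\sigma)^2}\quad(\tv\in\mR^\cI).
\]
For $\uu\in\cO$ let $\bar\uu=E[\x_\cI\mid\x\in\cK(\uu)]$ and $D=E[\|\x_\cI-\bar\uu\|^2\mid\x\in\cK(\uu)]$. Then $D\le(M+2\delta^2)n$. By exchangeability $\bar\uu$ is constant on the level sets of $\uu$, so $\|\bar\uu-\uu_\cI\|\le\delta\sqrt n$. For fixed $\tv$, the conditional mean of $\|\tv-\x_\cI\|^2$ is $\|\tv-\bar\uu\|^2+D$. The conditional mean of $\|\sigma\eta(\tv/\sigma)-\x_\cI\|^2$ is at least $D$. Jensen's inequality under the conditional law therefore gives
\[
E_\x\Xi(\x,\tv)\ge p_\cO\,\varphi_\sigma(\tv-\bar\uu)\,e^{-(1-2\lambda)D/(2\sigma^2)}
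\ge p_\cO\,\varphi_\sigma(\tv-\bar\uu)\,e^{-m/2-O(\delta n)} .
\]
The constants in $O(\delta n)$, here and below, do not depend on $\delta$ or $B$. Put $\sigma'=\sigma/\sqrt{1+\delta}$. Since $\|\tv-\bar\uu\|^2\le(1+\delta)\|\tv-\uu_\cI\|^2+2\delta n$, we have $\varphi_{\sigma'}(\tv-\uu_\cI)\le e^{O(\delta n)}\varphi_\sigma(\tv-\bar\uu)$.

The function $E_\x\Xi(\x,\tv)$ is the same for all $\uu\in\cO$, so we may maximize over $\uu$ and then integrate. The coordinates outside $\cI$ are constant on $\cO$ and contribute a factor of one. We obtain
\[
p_\cO\int_{\mR^n}\max_{\uu\in\cO}\varphi_{\sigma'}(\tv-\uu)d\tv
\le e^{m/2+O(\delta n)}E_\x\prod_{i\in\cI}w_\eta(x_i/\sigma)
\le e^{m/2+O(\delta n)}w_1^{n-k}w_2^k .
\]
Apply Lemma \ref{lem:vol} with $\sigma'$ in (\ref{eq:sum}), and use $m!\,\omega_m\le e\sqrt m\,(2\pi m/e)^{m/2}$. The result is
\[
P(\cE)\le e^{\gamma n/4+O(\delta n)}\Big(\frac{m\sigma^2}{Mn}\Big)^{m/2}w_1^{n-k}w_2^k=e^{\gamma n/4+O(\delta n)}\,\Psi .
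\]

\begin{theorem}\label{thm:approx}
Fix $a,\epsilon,\gamma>0$, $\lambda\in[0,\frac12)$, and $\eta$ with $w_2<\infty$. There is a randomized decoder, using $O(1)$ products and $O(n\log n)$ other operations, with the following property. For all large $n$, all $m,k$ with $k+an\le m\le n$, and every $k$-sparse $\x\in\mX^n$,
\[P(\|\hat\x-\x\|>\epsilon\|\x\|)\le e^{\gamma n}\Psi(m,n,k).\]
\end{theorem}
\begin{proof}
In the construction above, choose $\delta$ so that the term $O(\delta n)$ is at most $\gamma n/4$, and then choose $B$. Sum over the $O(1)$ nodes and values of $M$, and add the negligible probabilities.
\end{proof}

\subsection{Upper bound -- exact recovery}\label{sec:exact}

Return to $m=\lfloor\alpha n\rfloor$ and $k=\lfloor\beta n\rfloor$, with $\lambda$ and $\eta$ as before. The entries of $\x$ may have arbitrarily different sizes, so one approximation does not reveal the support. We find the support one index at a time.

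The reduced problems are no harder than the original one, because
\begin{equation}w_2\ge(1-2\lambda)^{-1/2}.\label{eq:w2}\end{equation}
To see this, put $v=1/(1-2\lambda)$. The entropy inequality gives
\[\log w_\eta(x)\ge\lambda E(\eta(x+\sqrt vZ)-x)^2-\tfrac12(v-1-\log v).\]
The minimax risk for a normal mean on a line or a half-line equals the variance $v$. So the supremum of the right side is at least $\frac12\log v$.

Let $\theta<(\alpha-\beta)/3$ be small, and put $N_0=\lceil\theta n\rceil$ and $k_j=k+N_0-j$. The decoder starts from $\Gamma=\emptyset$ and repeats the following round, in which $j=|\Gamma|$.
\begin{enumerate}
\item If $\y$ is in the span of the columns $A_\Gamma$, return the solution supported on $\Gamma$. Otherwise, if $j=k+N_0$, give up.
\item Let the columns of $O$ be an orthonormal basis of the orthogonal complement of that span, computed from $A_\Gamma$. Apply Theorem \ref{thm:approx} to the system $O^T\y=(O^TA_{\Gamma^c})\x_{\Gamma^c}$, with sparsity $k_j$, $a=(\alpha-\beta)/2$, and a fresh seed.
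\item Add to $\Gamma$ an index $i$ drawn with probability $\hat x_i^2/\|\hat\x\|^2$, or any new index if $\hat\x=0$.
\end{enumerate}
Almost surely, step 1 returns a vector exactly when $\supp\x\subset\Gamma$, and that vector is $\x$.

Call $\Gamma$ \emph{bad} if $1\le|\supp\x\setminus\Gamma|\le k_j$ and step 2 has relative error above $\epsilon$. This depends only on $A$ and the seeds. For fixed $\Gamma$ the reduced matrix is standard Gaussian. By (\ref{eq:w2}),
\begin{equation}
P(\Gamma\mbox{ is bad})\le e^{\gamma n}\Psi(m-j,n-j,k_j)\le e^{\gamma n}w_2^{N_0}\Psi(m,n,k).\label{eq:bad}
\end{equation}

A union bound over all $\Gamma$ would be too costly, so we use a coupling. Let $i_1,i_2,\dots$ be i.i.d.\ indices with law $x_i^2/\|\x\|^2$, independent of $A$ and the seeds. In each round, read on in this sequence to the next term outside $\Gamma$. Its conditional law is $x_i^2/\|\x_{\Gamma^c}\|^2$ on $\Gamma^c$. Couple the choice in step 3 maximally with this term, and call the round a \emph{deviation} if the two differ. If step 2 has relative error at most $\epsilon<1$, the normalized vectors are within $2\epsilon$ of each other. The two laws are then within $2\epsilon$ in total variation, so the conditional probability of a deviation is at most $2\epsilon$.

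As long as there have been at most $N_0$ deviations, two facts hold. First, $\Gamma$ has at most $N_0$ elements outside $\supp\x$. Hence $|\supp\x\setminus\Gamma|\le k_j$, and the decoder does not give up. Second, $\Gamma$ differs in at most $2N_0$ elements from the set of terms read so far. The sets $\{i_1,\dots,i_l\}$ take at most $k+1$ values. So $\Gamma$ belongs to a family of at most $(k+1)\sum_{l\le2N_0}\binom nl$ sets, and this family is independent of $A$ and the seeds.

The decoder can thus fail only if this family contains a bad set, or if more than $N_0$ deviations occur in rounds where step 2 is accurate. By (\ref{eq:bad}),
\begin{equation}
P(\hat\x\ne\x)\le(k+1)\sum_{l\le2N_0}\binom nl\,e^{\gamma n}w_2^{N_0}\Psi(m,n,k)+2^n(2\epsilon)^{N_0}.\label{eq:peel}
\end{equation}

\begin{theorem}\label{thm:exact}
Fix $0<\beta<\alpha<1$, $\gamma>0$, $\lambda\in[0,\frac12)$, and $\eta$ with $w_2<\infty$. There is a randomized decoder that reads $A$, uses $O(n^4)$ operations, and satisfies $P(\hat\x\ne\x)\le e^{\gamma n}\Psi(m,n,k)$ for all large $n$ and every $k$-sparse $\x\in\mX^n$.
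\end{theorem}
\begin{proof}
There are at most $n$ rounds, each of cost $O(n^3)$. Use (\ref{eq:peel}) with $\gamma/3$ in place of $\gamma$. Choose $\theta$ so that the factors depending on $k$ and $N_0$ in the first term total at most $e^{\gamma n/3}$. Then choose $\epsilon$ so that the second term is negligible.
\end{proof}

\subsection{A detailed analysis of $I_{opt}$}\label{sec:analysis}

The lower bound rests on a scalar channel that is least favorable in (\ref{eq:Iopt}). Let $\pi$ be a probability measure on a finite set $F\subset\mX\cap[-b,b]$, and put
\[R(\pi,\lambda)=\inf_\eta\sum_{x\in F}\pi(x)\log w_\eta(x).\]
This is nonnegative and concave in $\pi$. Clipping $\eta$ to $[-b,b]$ does not increase the sum.

\subsubsection{The tilted channel}

\begin{lemma}\label{lem:tilt}
There is a minimizer $\eta$ with the following properties. Put
\[
G_x(t)=\frac{e^{xt-x^2/2+\lambda(\eta(t)-x)^2}}{w_\eta(x)},\qquad G=\sum_x\pi(x)G_x,
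\]
and give $(X,Y)$ the law $\pi(x)G_x(t)\varphi_1(t)dt$. Then $X\sim\pi$, the function $\eta$ is smooth with $0\le\eta'\le b^2$, and
\begin{equation}\eta(t)=E[X\mid Y=t]=G'(t)/G(t).\label{eq:tweedie}\end{equation}
If $\pi$ is not a point mass, then $\eta'>0$. For fixed $F$, the quantities $\eta(t)$, $w_\eta(x)$ and $R$ are continuous in $(\pi,\lambda)$.
\end{lemma}
\begin{proof}
Given $W\in[1,e^{2b^2}]^F$ and $t$, consider the law on $F$ proportional to
\[\pi(x)W_x^{-1}e^{x(t-2\lambda\eta)-(1-2\lambda)x^2/2}.\]
Its mean is nonincreasing in the number $\eta$, so exactly one value $\eta=\eta_W(t)$ equals the mean. By the implicit function theorem $\eta_W$ is smooth, and $\eta_W'=V/(1+2\lambda V)$, where $V$ is the variance of this law. The map $W\mapsto(w_{\eta_W}(x))_{x\in F}$ is a continuous self-map of the cube, so it has a fixed point. At a fixed point $\eta=\eta_W$ satisfies the first equality in (\ref{eq:tweedie}). The second follows because $G'/G=E[X+2\lambda\eta'(\eta-X)\mid Y=t]$.

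If $\lambda=0$, then $W\equiv1$. If $\lambda>0$, H\"older's inequality shows that $\sum\pi(x)\log w_\eta(x)$ is strictly convex on bounded functions $\eta$. At a fixed point its derivative in a bounded direction $\psi$ is $2\lambda E[(\eta(Y)-X)\psi(Y)]=0$. Hence $\eta_W$ is the unique minimizer, and the fixed point is unique. Uniqueness and compactness give continuity.
\end{proof}

\subsubsection{Revealing the channel gradually}

Given $(X,Y)$, let $(Y_s)_{0\le s\le1}$ be a Brownian bridge from $0$ to $Y$. Put $G_x(s,t)=EG_x(t+\sqrt{1-s}Z)$, and define $G(s,t)$ in the same way. Given $X=x$, the path up to time $s$ has density $G_x(s,Y_s)$ with respect to Wiener measure. It is therefore a Brownian motion with the bounded drift $a_s=\partial_t\log G_x(s,Y_s)$. Without conditioning on $X$, the density is $G(s,Y_s)$ and the drift is
\[U_s=f_s(Y_s),\qquad f_s(t)=\partial_t\log G(s,t).\]
By (\ref{eq:tweedie}), $\partial_tG(s,t)=\sum_x\pi(x)\,x\,G_x(s,t)$. Hence
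\[U_s=E[X\mid Y_r,\,r\le s]=E[a_s\mid Y_s].\]
The drift is thus also the posterior mean of $X$, and it is a martingale. Put
\[
q(s)=EU_s^2,\qquad M(s)=E(X-U_s)^2,\qquad\mu(s)=Ef_s'(Y_s),
\]
and let $J(s)$ be the mutual information between $X$ and $Y_s$. Gaussian integration by parts gives $E[Y_sU_s]=s(\mu(s)+q(s))$. Also $E[Y_sU_s]=E[Y_sX]=sE[XY]$. Therefore
\begin{equation}
\mu(s)=E[XY]-q(s),\qquad M(s)=\mu(s)+\kappa,\qquad\kappa:=EX^2-E[XY].\label{eq:mu}
\end{equation}
Define
\[\bar\alpha(\pi,\lambda)=\max_{0\le s\le1}s\mu(s).\]
Since $q(s)=E[f_s(\sqrt sZ)^2G(s,\sqrt sZ)]$, Lemma \ref{lem:tilt} and dominated convergence show that $\bar\alpha$ is continuous for fixed $F$. It vanishes if $\pi$ is a point mass.

If $\pi$ is not a point mass, then $M>0$. Also $f_s'>0$, since Gaussian averaging preserves $(\log G)''>0$. It\^o's formula gives $q'=Ef_s'(Y_s)^2$. So $\mu$ is continuous, positive and strictly decreasing.

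\begin{lemma}\label{lem:cost}
Suppose that $\pi$ is not a point mass, and put $\bar\alpha=\bar\alpha(\pi,\lambda)$. The function
\[
\cC(s)=J(s)-\frac12\int_0^s\mu+\frac{\bar\alpha}2\log\Big(1+\frac{\kappa s}{\bar\alpha}\Big)
\]
satisfies $0\le\cC(s)\le-\frac{\bar\alpha}2\log(1-2\lambda)-R(\pi,\lambda)$ for $0\le s\le1$.
\end{lemma}
\begin{proof}
The logarithm is defined because $\bar\alpha+\kappa s\ge sM(s)>0$ for $s>0$. By Girsanov's theorem,
\begin{equation}
E\log G(s,Y_s)=\frac12\int_0^sq,\qquad J(s)=\frac12\int_0^sE(a_r-U_r)^2dr .\label{eq:gir}
\end{equation}
Differentiating the posterior probabilities $\pi(x)G_x(s,t)/G(s,t)$ in $t$ gives $\mu(s)=E[(X-U_s)(a_s-U_s)]$. By Cauchy--Schwarz, $J'\ge\mu^2/(2M)$. With $\bar\mu=\bar\alpha/s\ge\mu$ we get
\[
2\cC'(s)\ge\frac{\mu^2}{\mu+\kappa}-\mu+\frac{\kappa\bar\mu}{\bar\mu+\kappa}
=\frac{\kappa\bar\mu}{\bar\mu+\kappa}-\frac{\kappa\mu}{\mu+\kappa}\ge0,
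\]
because $t\mapsto\kappa t/(t+\kappa)$ is nondecreasing on $t>-\kappa$. Thus $0=\cC(0)\le\cC(s)\le\cC(1)$.

By (\ref{eq:mu}) and (\ref{eq:gir}),
\[
J(1)=E\log G_X(Y)-\frac12\int_0^1q=\lambda M(1)-R-\frac\kappa2+\frac12\int_0^1\mu .
\]
Put $v=1+\kappa/\bar\alpha$. Then $M(1)\le\bar\alpha v$, so
\[
\cC(1)\le\frac{\bar\alpha}2\big(1-(1-2\lambda)v+\log v\big)-R\le-\frac{\bar\alpha}2\log(1-2\lambda)-R .\qedhere
\]
\end{proof}

\subsubsection{Selecting $\pi$ and $\lambda$}

Let $\cP$ be the set of finitely supported probability measures on $\mX$ with $\pi(0)>1-\beta$.

\begin{lemma}\label{lem:select}
We have $I_{opt}>-\infty$. For every $\gamma>0$ there are $\pi\in\cP$ and $\lambda\in[0,\frac12)$ such that $\bar\alpha(\pi,\lambda)=\alpha$ and
\begin{equation}R(\pi,\lambda)+\frac\alpha2\log(1-2\lambda)>I_{opt}-\gamma .\label{eq:near}\end{equation}
\end{lemma}
\begin{proof}
We first show that
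\begin{equation}\sup_{\pi\in\cP}R(\pi,\lambda)=\inf_\eta\big((1-\beta)\log w_1+\beta\log w_2\big).\label{eq:minimax}\end{equation}
The inequality $\le$ is clear, and so is the case $\lambda=0$. Let $\lambda>0$, and let $r$ exceed the left side. Allowing $\pi(0)=1-\beta$ does not change the supremum, by continuity. For $x\in\mX$ consider the set
\[\{\eta:(1-\beta)\log w_\eta(0)+\beta\log w_\eta(x)\le r\}\subset L^2(\varphi_1).\]
It is convex, closed by Fatou's lemma, and bounded by Jensen's inequality. So it is weakly compact. Finitely many of these sets always intersect. This follows from Fan's minimax theorem \cite{Fan}, applied to the expression averaged over a law on the finitely many $x$, which is linear on a compact simplex and convex in the clipped $\eta$. So all the sets intersect, which proves (\ref{eq:minimax}).

Next we treat $\lambda$ near $\frac12$. Let $Y_0$ be uniform on $[\beta/4,3\beta/4]$, and given $Y_0$ let $X_0$ be Bernoulli with mean $Y_0$. Put $(X',Y')=(X_0,Y_0)/\sqrt{1-2\lambda}$, and let $\pi^\lambda\in\cP$ be the law of $X'$. Since $E[X'\mid Y']=Y'$, the entropy inequality gives
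\begin{align*}
R(\pi^\lambda,\lambda)&\ge\lambda E(Y'-X')^2-E\,\mathrm{KL}\big(\mathrm{law}(Y'\mid X')\,\|\,N(X',1)\big)\\
&=-\tfrac12\log(1-2\lambda)-\tfrac12E(Y_0-X_0)^2+\mathsf h(Y_0\mid X_0)-\tfrac12\log(2\pi),
\end{align*}
where $\mathsf h$ is differential entropy. The last three terms form a finite constant that depends only on $\beta$. With (\ref{eq:minimax}) this shows that $I_{opt}>-\infty$. Since $\alpha<1$, it also gives a $\lambda_1$ with $R(\pi^{\lambda_1},\lambda_1)>-\frac\alpha2\log(1-2\lambda_1)$. Lemma \ref{lem:cost} then forces $\bar\alpha(\pi^{\lambda_1},\lambda_1)>\alpha$.

By (\ref{eq:minimax}), at each $\lambda\in[0,\lambda_1]$ some member of $\cP$ satisfies (\ref{eq:near}), and by continuity it does so in a neighborhood. Since $I_{opt}\le0$, we may take $\delta_0$ at $0$ and $\pi^{\lambda_1}$ at $\lambda_1$. A finite partition of unity gives a continuous path $\lambda\mapsto\pi_\lambda\in\cP$ with these endpoints, supported on one finite set. By concavity, (\ref{eq:near}) holds along the path. The continuous function $\bar\alpha(\pi_\lambda,\lambda)$ starts at $0$ and ends above $\alpha$, so it takes the value $\alpha$.
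\end{proof}

\subsection{Lower bound}\label{sec:lower}

Fix $\pi\in\cP$ and $\lambda$ with $\bar\alpha(\pi,\lambda)=\alpha$. Let $s_*\in(0,1]$ be the least solution of $s\mu(s)=\alpha$. We show that any decoder with $o(n)$ products fails with probability at least $e^{-n\cC(s_*)-o(n)}$. By Lemma \ref{lem:lik} we may regard $\y$ as unrelated to $A$. We first find many pairs $(\y,A)$ for which a short procedure builds a near-solution $\uu$. We then count the signals for which $\uu$ is a false solution.

\subsubsection{Building a near-solution}

Put $s_0=0$, $s_{j+1}=\alpha/\mu(s_j)$ and $\Delta_j=s_j-s_{j-1}$. Since $\mu$ is strictly decreasing and $s\mu(s)<\alpha$ for $s<s_*$, the sequence $s_j$ increases strictly to $s_*$. Put
\[\rho_j=\sqrt{\Delta_j}\,\mu(s_{j-1})=\alpha\sqrt{\Delta_j}/s_j,\]
which tends to zero. Fix $\delta>0$, and take $N$ so large that $\rho_{N+1}<\delta$.

The procedure sets $\y_0=\y-U_0A\one$, where $U_0=EX$, and starts from $\z_1=\y_0/\|\y_0\|$ and $\tv_0=0$. Let $P_{j-1}$ be the projection on $\spn(\vv_1,\dots,\vv_{j-1})$. Let $\h'_j$ be independent standard normal vectors drawn by the procedure. For $j=1,\dots,N$ it computes
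\begin{align*}
\h_j&=(I-P_{j-1})A^T\z_j+P_{j-1}\h_j',\\
\tv_j&=\tv_{j-1}+\Delta_jf_{s_{j-1}}(\tv_{j-1})+\sqrt{\Delta_j}\,\h_j,\\
\ev_j&=f_{s_j}(\tv_j)-f_{s_{j-1}}(\tv_{j-1}),
\end{align*}
with functions applied coordinatewise. The vector $\vv_j$ is the normalization of $(I-P_{j-1})\ev_j$, or any unit vector orthogonal to the earlier ones if this vanishes. The component of $A\vv_j$ orthogonal to $\z_1,\dots,\z_j$ is written as $-\chi_j\z_{j+1}$, with $\chi_j\ge0$ and $\|\z_{j+1}\|=1$. The output is
\[\uu=f_{s_N}(\tv_N)=U_0\one+\sum_{j=1}^N\ev_j .\]
Since $\vv_j$ is orthogonal to $\vv_1,\dots,\vv_{j-1}$,
\begin{equation}A\vv_j=\sum_{i\le j}(\h_i^T\vv_j)\z_i-\chi_j\z_{j+1}.\label{eq:Av}\end{equation}

Give $(\y,A,\h')$ the product of Lebesgue measure and the Gaussian laws. The substitution $\y\mapsto\y_0$ preserves this measure. For fixed $\y_0$, the conditioning argument of Lemma \ref{lem:lik} shows that the $\h_j$ are standard normal, that $\chi_j^2$ is chi-squared with $m-j$ degrees of freedom, and that all of these are independent. We define a set $\cG$ by three conditions, with tolerances that tend to zero slowly enough.

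\emph{1) The vectors $\h_j$ imitate the process $Y_s$.} Put
\[
H_j=\frac{Y_{s_j}-Y_{s_{j-1}}-\Delta_jU_{s_{j-1}}}{\sqrt{\Delta_j}},\qquad D_j=U_{s_j}-U_{s_{j-1}} .
\]
Both are martingale differences. By (\ref{eq:mu}),
\begin{equation}
ED_j^2=\frac\alpha{s_j}-\frac\alpha{s_{j+1}},\qquad E[H_jD_j]=E[H_jX]=\rho_j,\qquad E[H_iD_j]=E[D_iD_j]=0\quad(i<j).\label{eq:gram}
\end{equation}
We require that the Gram matrix of the $\h_j$ and $\ev_j$, divided by $n$, converge to that of the $H_j$ and $D_j$. We also require that the empirical law of $\tv_N$ converge weakly to the law of $Y_{s_N}$.

Both requirements would hold with probability tending to one if the $n$ rows of $(\h_1,\dots,\h_N)$ were i.i.d.\ copies of $(H_1,\dots,H_N)$. By the usual change of measure, their true probability is at least $e^{-n\,\mathrm{KL}-o(n)}$, where KL is the relative entropy of $(H_j)$ with respect to the standard normal law. With respect to Wiener measure, the two corresponding laws of $(Y_{s_j})_{j\le N}$ have densities
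\[
G(s_N,Y_{s_N})\qquad\mbox{and}\qquad\exp\sum_{j=1}^N\big(U_{s_{j-1}}(Y_{s_j}-Y_{s_{j-1}})-\tfrac12\Delta_jU_{s_{j-1}}^2\big).
\]
So (\ref{eq:gir}) and (\ref{eq:mu}) give
\[
\mathrm{KL}=\frac12\int_0^{s_N}q-\frac12\sum_{j=1}^N\Delta_jq(s_{j-1})=\frac\alpha2\sum_{j=1}^N\frac{\Delta_j}{s_j}-\frac12\int_0^{s_N}\mu .
\]

\emph{2) The norms satisfy $\chi_j^2/m\to s_j/s_{j+1}$.} The rate for $\chi_j^2/m\to r$ is $\frac m2(r-1-\log r)$. So this has probability
\[
\exp\Big(-\frac m2\Big(\log\frac{s_{N+1}}{s_1}-\sum_{j=2}^{N+1}\frac{\Delta_j}{s_j}\Big)+o(n)\Big).
\]

\emph{3) The input satisfies $n\rho_1-\sqrt n\le\|\y_0\|\le n\rho_1$.} Since $\rho_1=\alpha/\sqrt{s_1}$, this shell has volume $(2\pi em/s_1)^{m/2}e^{o(n)}$.

Multiply the three estimates. The sums cancel except for their end terms, and $\Delta_1/s_1=1$ cancels the factor $e^{m/2}$. Since $s_{N+1}\le s_*$, the measure of $\cG$ is at least
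\begin{equation}\Big(\frac{2\pi m}{s_*}\Big)^{m/2}\exp\Big(\frac n2\int_0^{s_N}\mu-o(n)\Big).\label{eq:G}\end{equation}

On $\cG$, (\ref{eq:gram}) gives $\ev_j=\|\ev_j\|\vv_j+o(\sqrt n)$, where the error lies in the span of $\vv_1,\dots,\vv_j$. It also gives $\chi_j\|\ev_j\|=n\rho_{j+1}+o(n)$. By (\ref{eq:Av}),
\[A\ev_j=n(\rho_j\z_j-\rho_{j+1}\z_{j+1})+o(n).\]
Since $\y_0=n\rho_1\z_1+o(n)$, the sum telescopes. For large $n$,
\begin{equation}\|\y-A\uu\|=n\rho_{N+1}+o(n)\le\delta n\qquad\mbox{on }\cG.\label{eq:res}\end{equation}

Finally, remove from $\cG$ the matrices that violate (i) or (iii) of Lemma \ref{lem:std}, with $\Lambda=1+\frac12\log(es_*/s_1)$. By condition 3, the removed part has measure at most $(2\pi em/s_1)^{m/2}e^{-\Lambda n+o(n)}$, so (\ref{eq:G}) still holds. The resulting $K$ and $c$ do not depend on $\delta$ or $N$.

\subsubsection{Planting the signal}

Let $\iota\le1$ be smaller than the absolute value of every nonzero atom of $\pi$. Draw $\x^\circ\sim\pi^{\otimes n}$ and put $S=\supp\x^\circ$. Let $\x=\x^\circ+\bxi$, where $\bxi$ is uniform on $[-\iota,\iota]^S$ and zero elsewhere. The perturbation keeps exact linear equations from revealing $\x$. We have $\x\in\mX^n$ and $\|\x\|\le(b+1)\sqrt n$.

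Given a decoder with $T=o(n)$ products, let $\cE$ be the event that $\x$ is $k$-sparse and $\|\hat\x-\x\|\ge\frac12\sqrt{M(s_*)n}$. On $\cE$ the relative error exceeds
\[\epsilon=\frac{\sqrt{M(s_*)}}{3(b+1)}.\]
So some fixed $k$-sparse signal has failure probability at least $P(\cE)$.

We may fix the decoder's seed. By doubling $T$, we may assume that it alternates between $A$ and $A^T$. It then consists of finitely many measurable maps, which send a history to the next query or to the output. By the theorems of Lusin and Tietze, each agrees with a continuous map outside a set of probability $e^{-n^2}$ under the law of its input. So we may assume that the maps are continuous. The output on $A\x+\varsigma\g$ then converges to the noiseless output as $\varsigma\to0$, and $\cE$ is a closed condition on the output. It therefore suffices to bound $P(\cE)$ from below in the noisy model, uniformly in $0<\varsigma\le1$.

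Apply Lemma \ref{lem:lik} to the combined procedure that builds $\uu$, asks for $A\uu$, and then runs the decoder. Fix a point of $\cG$. This fixes $\uu\in\cV$, the space $\cZ$ of dimension $d=o(n)$, and $\hat\x$. Put $\cV'=\cV+A^T\cZ+\spn(\hat\x)$, which has dimension $o(n)$. All estimates below are uniform on $\cG$.

Let $Q$ be the product of the laws of $X$ given $Y_{s_N}=(\tv_N)_i$, for $i=1,\dots,n$. Under $Q$, the vector $\x^\circ$ has independent bounded coordinates and mean $\uu$. With $Q$-probability tending to one:
\begin{itemize}
\item[(a)] $\log(dQ/d\pi^{\otimes n})\le nJ(s_N)+o(n)$, $\ \|\x^\circ-\uu\|^2=nM(s_N)+o(n)$, and $|S|\le k$;
\item[(b)] $\|P_{\cV'}(\x^\circ-\uu)\|^2=o(n)$;
\item[(c)] $\|(A^T\z)_S\|_1\ge c_1n\|\z\|$ for all $\z\in\cZ$, where $c_1>0$ does not depend on $\iota$, $\delta$ or $N$.
\end{itemize}
Part (a) follows from Chebyshev's inequality and the convergence of the empirical law of $\tv_N$. Part (b) follows from Markov's inequality, since the mean is at most $b^2\dim\cV'$.

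For (c), choose $t_0$ such that $P(|Y_s|\ge t_0)<c^2/(4K^2)$ for all $s$. Let $p>0$ be the minimum of $P(X\ne0\mid Y_s=t)$ over $0\le s\le1$ and $|t|\le t_0$. For a unit vector $\z$, the coordinates with $|(\tv_N)_i|>t_0$ contribute at most $cn/2$ to $\|A^T\z\|_1$, by Cauchy--Schwarz. So $E_Q\|(A^T\z)_S\|_1\ge pcn/2$. By Hoeffding's inequality, this norm falls below $pcn/4$ with probability at most $e^{-p^2c^2n/(8K^2)}$. A $pc/(8K)$-net of the unit sphere of $\cZ$ has $e^{o(n)}$ points. This gives (c) with $c_1=pc/8$.

By (a), the vectors $\x^\circ$ satisfying (a)--(c) have prior probability at least $e^{-nJ(s_N)-o(n)}$. Fix one of them, and write $M_N=M(s_N)\ge M(s_*)$. For every $\bxi$, both $\dist(\x,\cV)$ and $\dist(\x,\cV')$ are within $\iota\sqrt n+o(\sqrt n)$ of $\sqrt{nM_N}$. Since $\hat\x\in\cV'$, the event $\cE$ occurs if $\iota$ is small. By (\ref{eq:res}) and (b), $\|\y-AP_\cV\x\|\le(\delta+K\iota+o(1))n$. So the second factor in (\ref{eq:lik}) is at least
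\begin{equation}(2\pi nM_N)^{-(m-d)/2}e^{-O(\iota+\delta)n}.\label{eq:second}\end{equation}

We average the first factor over $\bxi$. Let $\psi$ be the density of $P_\cZ A\bxi$ on $\cZ$. By (c), the image of the cube contains the ball of radius $c_1\iota n$. It is contained in the ball of radius $K\iota n$. The density $\psi$ is even and log-concave, so
\[
\psi(0)=\max\psi\ge\frac1{\omega_d(K\iota n)^d}\ge\Big(\frac d{2\pi eK^2\iota^2n^2}\Big)^{d/2}.
\]
Take $\delta$ so small that $\vartheta=3\delta/(c_1\iota)\le\frac12$. Every $\z\in\cZ$ with $\|\z\|\le3\delta n$ is the image of a point $\bxi_0$ of the cube scaled by $\vartheta$. The slice of the cube over $\z$ contains $\bxi_0$ plus $(1-\vartheta)$ times the slice over $0$. Hence $\psi(\z)\ge(1-\vartheta)^n\psi(0)$.

By (\ref{eq:res}) and (b), $\|P_\cZ(\y-A\x^\circ)\|\le2\delta n$. Also $\varsigma\|\g\|\le\delta n$ with probability at least $\frac12$. So the average of the first factor is at least $\frac12(1-\vartheta)^n\psi(0)$. Multiply this by (\ref{eq:second}). Since $(d/n)^{d/2}=e^{-o(n)}$, we obtain
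\[
E_\x[\cL(\x)1_\cE]\ge(2\pi nM_N)^{-m/2}\exp\big(-nJ(s_N)-O(\iota+\delta/\iota)n-o(n)\big).
\]
The constants in $O(\cdot)$ do not depend on $\iota$, $\delta$ or $N$. Integrating over $\cG$ and using (\ref{eq:G}),
\begin{equation}
\liminf_{n\to\infty}\frac{\log P(\cE)}n\ge-\frac\alpha2\log\frac{s_*M(s_N)}\alpha+\frac12\int_0^{s_N}\mu-J(s_N)-O(\iota+\delta/\iota).\label{eq:low}
\end{equation}

\begin{theorem}\label{thm:lower}
Let $0<\beta<\alpha<1$, $\pi\in\cP$ and $\lambda\in[0,\frac12)$, with $\bar\alpha(\pi,\lambda)=\alpha$. There is $\epsilon>0$ such that every sequence of decoders with $o(n)$ products satisfies
\[
\liminf_{n\to\infty}\frac1n\log\sup_{\x}P(\|\hat\x-\x\|>\epsilon\|\x\|)\ge R(\pi,\lambda)+\frac\alpha2\log(1-2\lambda),
\]
where the supremum is over $k$-sparse $\x\in\mX^n$.
\end{theorem}
\begin{proof}
In (\ref{eq:low}) let $N\to\infty$, then $\delta\to0$, then $\iota\to0$. By (\ref{eq:mu}), $s_*M(s_*)=\alpha+\kappa s_*$, so the right side tends to $-\cC(s_*)$. Apply Lemma \ref{lem:cost}.
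\end{proof}

\subsection{The optimal rate}

The two bounds now meet. Let
\[
P_{opt}(\epsilon,T)=\inf_{T\text{-product decoders}}\ \ \sup_{k\text{-sparse }\x\in\mX^n}P(\|\hat\x-\x\|>\epsilon\|\x\|).
\]

\begin{theorem}[Optimal LDP]\label{thm:main}
Let $A$ have i.i.d.\ standard normal entries, let $\y=A\x$, and let $m=\lfloor\alpha n\rfloor$ and $k=\lfloor\beta n\rfloor$ with $0<\beta<\alpha<1$. If $T_n\to\infty$ and $T_n=o(n)$, then
\[
\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{\log P_{opt}(\epsilon,T_n)}n=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{\log P_{opt}(\epsilon,T_n)}n=I_{opt}(\alpha,\beta).
\]
Moreover, for all $\epsilon,\gamma>0$ there are randomized decoders such that, for large $n$ and every $k$-sparse $\x$:
\begin{enumerate}
\item the first uses $O(1)$ products and $O(n\log n)$ other operations, and has relative error at most $\epsilon$, except with probability $e^{n(I_{opt}+\gamma)}$;
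\item the second reads $A$, uses $O(n^4)$ operations, and returns $\x$ exactly, except with probability $e^{n(I_{opt}+\gamma)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $(\lambda,\eta)$ within $\gamma/3$ of the infimum in (\ref{eq:Iopt}), which is finite. Theorems \ref{thm:approx} and \ref{thm:exact}, applied with $\gamma/3$, give the two decoders. The first also gives the upper bound on the limit. The lower bound is Theorem \ref{thm:lower}, applied to the pairs supplied by Lemma \ref{lem:select}.
\end{proof}

\subsection{Properties of $I_{opt}$}

We compare the optimal rate with that of $\ell_1$, and check that it becomes negative exactly at the threshold of \cite{DJM}. Put $r_\eta(x)=E(\eta(x+Z)-x)^2$, and let
\[M^*(\beta)=\inf_\eta\big((1-\beta)r_\eta(0)+\beta\sup_xr_\eta(x)\big)\]
be the minimax denoising risk.

\begin{theorem}\label{thm:prop}
Let $0<\beta<\alpha<1$. If $\alpha>\alpha_w$, then $-\infty<I_{opt}(\alpha,\beta)<I_{ldp}(\alpha,\beta)$. Also, $I_{opt}(\alpha,\beta)<0$ if and only if $\alpha>M^*(\beta)$.
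\end{theorem}
\begin{proof}
Finiteness is in Lemma \ref{lem:select}. Take $\lambda>0$, $\nu>0$ and $\eta_0$ from Section \ref{sec:pt}. Let $\eta=\eta_0+\theta\psi$, where $\psi(t)=\mathrm{sign}(t)1_{\{|t|>t_0\}}$. Since $|e_x|\le|Z|+\nu$, we have, uniformly in $x$,
\[
w_\eta(x)=w_{\eta_0}(x)+\theta D(x)+O(\theta^2),\qquad D(x)=2\lambda E\big[\psi(x+Z)e_xe^{\lambda e_x^2}\big],
\]
and $D$ is bounded. As $|x|\to\infty$, $D(x)$ tends to $-D_\infty:=2\lambda E[(Z-\nu)e^{\lambda(Z-\nu)^2}]$. This limit does not depend on $t_0$. It is negative because $t\mapsto te^{\lambda t^2}$ is odd and increasing and $\nu>0$. By (\ref{eq:soft}), $w_{\eta_0}$ is bounded away from $\bar w$ on compact sets. Hence $w_2\le\bar w-\theta D_\infty/2+O(\theta^2)$ for small $\theta>0$. On the other hand, $D(0)\to0$ as $t_0\to\infty$. So a large $t_0$ and a small $\theta$ strictly decrease the expression in (\ref{eq:Iopt}) from its value $I_{ldp}$.

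Let $\alpha>M^*(\beta)$, and take $\eta$ with risk below $\alpha$. Following \cite{EM}, clip $\eta(t)$ to $[t-t_1,t+t_1]$. This raises each $r_\eta(x)$ by at most $4E[Z^21_{\{|Z|>t_1\}}]$, so the risk stays below $\alpha$ for large $t_1$. Now $\log w_\eta(x)=\lambda r_\eta(x)+O(\lambda^2)$ uniformly in $x$, and a small $\lambda$ gives $I_{opt}<0$.

Let $\alpha<M^*(\beta)$. The proof of (\ref{eq:minimax}), with $r_\eta$ in place of $\log w_\eta$, gives $\pi\in\cP$ with Bayes risk above $\alpha$. At $\lambda=0$ this risk is $M(1)=\mu(1)$, so $\bar\alpha(\pi,0)>\alpha$. Mixing $\pi$ with $\delta_0$ gives a prior with $\bar\alpha=\alpha$. Theorems \ref{thm:lower} and \ref{thm:approx} then show that $I_{opt}\ge0$. The case $\alpha=M^*(\beta)$ follows because the expression in (\ref{eq:Iopt}) is continuous in $\alpha$ for fixed $\lambda$ and $\eta$.
\end{proof}

\section{Large deviations -- nonnegative vectors}\label{sec:nonn}

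Suppose that $\x$ is known to be nonnegative. The standard decoder adds the constraint $\vv\ge0$ to (\ref{eq:l1}). For $\alpha$ above its threshold $\alpha_w^+$, its failure rate $I^+_{ldp}$ is also computed in \cite{St16}. It has the form (\ref{eq:Ildp}) with $(Z-\nu)_+$ in place of $(|Z|-\nu)_+$, for certain $\nu>0$ and $A_0\in(0,1)$. Define $I^+_{opt}$ and $M^{*,+}$ as before, with the suprema restricted to $x\ge0$.

\begin{theorem}[Optimal LDP, nonnegative vectors]
Under the assumptions of Theorem \ref{thm:main}, its conclusions hold for nonnegative $k$-sparse vectors with $I^+_{opt}$ in place of $I_{opt}$. If $\alpha>\alpha_w^+$, then $-\infty<I^+_{opt}<I^+_{ldp}$. Also, $I^+_{opt}<0$ if and only if $\alpha>M^{*,+}(\beta)$.
\end{theorem}
\begin{proof}
Sections \ref{sec:approx}--\ref{sec:lower} were proved for $\mX=[0,\infty)$ as well. In the proof of Theorem \ref{thm:prop}, take $\eta_0(t)=(t-\nu)_+$ and $\psi(t)=1_{\{t>t_0\}}$. For $x\ge0$ the error is $e_x=\max(Z-\nu,-x)$. So (\ref{eq:soft}) holds on $[0,\infty)$, and the rest of the proof is unchanged.
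\end{proof}

\section{Conclusion}

We determined the best failure exponent of noiseless Gaussian sparse recovery among decoders that use $o(n)$ matrix--vector products, for the worst signal and small relative error. The exponent is finite, although exhaustive search never fails. It has the form of the $\ell_1$ exponent of \cite{St16}, with the denoiser optimized, and it is strictly better wherever $\ell_1$ succeeds. A polynomial-time decoder with access to the whole matrix approaches the same exponent for exact recovery.

Three questions remain. We do not know whether a polynomial-time algorithm with full access to $A$ can do better than $I_{opt}$. We have not treated the lower tail, that is, the best success exponent for $\alpha<M^*(\beta)$. Finally, our decoders enumerate a very large constant number of branches, and it would be useful to have a practical iteration with the same rate.

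\end{document}
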